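\documentclass{article}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\D}{\mathcal{D}_N}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hspace*{\fill}$\blacksquare$}

\title{A Short Proof of Perfect Supervised Learning:\\
How to Learn by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Jiang (2019): a strictly or
approximately bandlimited target can be learned from random samples with zero
empirical risk and with expected risk tending to zero. Our learner sorts the
inputs in a fixed order and predicts the label of the preceding sample. Its
mean risk equals the mean squared jump of the target along a sorted sample.
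The theorem then follows from two counts: a point takes part in at most two
jumps, and the indicator of a dyadic cube jumps at most twice. The proof works
in every dimension, for every input density, and for every target whose labels
have a finite second moment. This condition is weaker than the boundedness used
in the original proof, and we show that the theorem is false if it is omitted.
\end{abstract}

\section{Introduction}

Can a model that reproduces its training data exactly also predict well? The
question is at least as old as the nearest neighbour rule, and large neural
networks have renewed interest in it. \citet{Jiang19} approached it through
bandlimiting. The main result of that paper, its Theorem~1, asserts that
strictly or approximately bandlimited targets can be learned \emph{perfectly}:
the empirical risk is zero, and the expected risk tends to zero in probability.
The proof draws on multidimensional and non-uniform sampling theorems,
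interpolation series for entire functions, an occupancy calculation, and
estimates of truncation error. How much of this is needed?

Nonparametric regression already offers shorter routes. For bounded continuous
targets, it is enough to know that the nearest neighbour of a test point
converges to that point \citep{CoverHart67}. This settles the strictly
bandlimited case, but an approximately bandlimited target need not be
continuous anywhere. For square-integrable targets, the nearest neighbour rule
is still consistent; see \citet[Problem~6.3]{GKKW02}, and
\citet[Corollary~5 and the comment after it]{GPWW26} for a recent account. That
proof follows \citet{Stone77}. It approximates the target by a uniformly
continuous function, controls this function by showing that neighbours are
close, and controls the remainder by covering the space with cones. Histogram
estimates \citep[Chapter~4]{GKKW02} avoid the cones, but need a schedule of cell
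sizes, an estimate for empty cells, and a correction at the training points.

In this paper, we keep Stone's plan of approximating the target, and choose the
learner so that each of the two estimates becomes a one-line count. Both counts
hold for every sorted list of points, random or not. We never have to show that
a training sample is close to the test point or that a cell is occupied. Apart
from elementary inequalities, the proof uses only the symmetry of an i.i.d.\
sample and the density of step functions in $L^2$.

The ingredients have their own history. The order is that of \citet{Morton66}.
Reducing a learning problem to one dimension by interlacing digits is due to
\citet{Pestov13}; see also \citet{Hatko13}. Leave-one-out averaging is classical
\citep{HLW94}, as is the mean square successive difference \citep{vN41}.
\citet{BC22} show that the nearest neighbour rule on the line learns finite
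unions of intervals under very general input processes. The closest argument is
that of \citet{Chatterjee21}, extended to $\R^K$ by digit interlacing in
\citet{Chatterjee22}. To analyse a rank correlation, he compares a measurable
function at consecutive sorted samples, using a domination bound like our first
count, a proof that neighbours converge, and Lusin's theorem. Our contribution
is to write the risk as a single seminorm and to replace the convergence and
continuity arguments by the second count. We do not claim that the learnability
of square-integrable targets is new.

\section{Problem Formulation}

\subsection{Learning from Noiseless Samples}

We use the setting of \citet{Jiang19}. The inputs $\x_1,\dots,\x_N$ are drawn
independently from an unknown density $p$ on $\R^K$. They carry the labels
$y_i=f(\x_i)$ of an unknown target $f:\R^K\to\R$. Changing $f$ on a null set if
necessary, we take it to be Borel. A learning method turns
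$\D=\{(\x_i,y_i)\}_{i=1}^N$ into a model $\hat f(\x)$, jointly measurable in the
data and $\x$, with no other knowledge of $f$ or $p$. Writing
$\|g\|^2=\int g(\x)^2p(\x)\,d\x$ for the squared norm of $L^2(p)$, the empirical
and expected risks are
\[
R_{emp}(\hat f\,|\,\D)=\frac1N\sum_{i=1}^N\bigl(y_i-\hat f(\x_i)\bigr)^2,
\qquad
R(\hat f\,|\,\D)=\|\hat f-f\|^2 .
\]
The mean expected risk, averaged over training sets, is
$\mathcal R_N=\E\,R(\hat f\,|\,\D)$.

\subsection{The Role of Bandlimiting}

Let $f\in L^1(\R^K)$ have Fourier transform $F$. Then $f$ is \emph{strictly
bandlimited} if $F$ vanishes outside a ball, and \emph{approximately
bandlimited} if $\int_{|\omega|>B}|F(\omega)|^2\,d\omega\to0$ as $B\to\infty$.
Since $F$ is bounded, the second condition says that $F\in L^2(\R^K)$. By
Plancherel's theorem, the approximately bandlimited functions are therefore
exactly those in $L^1(\R^K)\cap L^2(\R^K)$.

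The only property of the target that we use is
\begin{equation}\label{eq-moment}
\|f\|<\infty .
\end{equation}
For a strictly bandlimited $f$ this is automatic, because Fourier inversion
makes $f$ essentially bounded. For an approximately bandlimited $f$ it holds,
for example, whenever $f$ or $p$ is bounded. The statement in \citet{Jiang19}
lists no such condition, but its proof requires $H=\sup|f|$ to be finite, which
implies \eqref{eq-moment}. Theorem~\ref{thm-moment} below shows that
\eqref{eq-moment} cannot be left out.

\section{Perfect Learning}

Give each point $\x\in\R^K$ the \emph{address}
\[
\bigl(\lfloor\x\rfloor,\ \lfloor2\x\rfloor,\ \lfloor4\x\rfloor,\ \dots\bigr),
\]
where floors are taken coordinatewise and the blocks are written out as one
sequence of integers. Write $\x\prec\x'$ if the address of $\x$ comes before
that of $\x'$ in dictionary order. For $K=1$ this is the usual order of the
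line. Our learner is the \emph{predecessor rule}:
\begin{equation}\label{eq-rule}
\hat f(\x)=
\begin{cases}
y_i & \text{if $\x_i$ is the $\prec$-largest training input with
$\x_i\preceq\x$},\\
0 & \text{if no training input satisfies $\x_i\preceq\x$}.
\end{cases}
\end{equation}
It has no parameters, and in particular it does not need to know the band of $f$.

\subsection{Existence of Perfect Learning}

\begin{theorem}[existence]\label{thm-existence}
Let $p$ be any density on $\R^K$. Let $f$ be a strictly or approximately
bandlimited target satisfying \eqref{eq-moment}, or more generally any Borel
function satisfying \eqref{eq-moment}. Then the model \eqref{eq-rule} has
\[
R_{emp}(\hat f\,|\,\D)=0
\]
for every $N$. Moreover $\mathcal R_N\to0$, and hence
\[
R(\hat f\,|\,\D)\overset{P}{\longrightarrow}0\qquad\text{as }N\to\infty .
\]
\end{theorem}

\noindent{\bf Proof sketch:}
Sort the test point together with the training inputs. By symmetry,
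$\mathcal R_N$ is the mean squared jump of $f$ along this list. Split $f$ into a
dyadic step function and a remainder of small norm. The step function makes a
bounded number of jumps, however long the list is. The mean squared jump of the
remainder is at most four times its squared norm.
Appendix~\ref{app-existence} gives the complete proof. \done

\medskip
The theorem does not ask for a bandlimited model, but one is easy to obtain. Set
$\hat f$ to zero where $|\x|>N+\max_i|\x_i|$. The result is bounded, has compact
support, and still fits the data. Its risk exceeds that of $\hat f$ by at most
$\int_{|\x|>N}f^2p\,d\x$, which tends to zero. This proves the following.

\begin{corollary}
The conclusions of Theorem~\ref{thm-existence} can be achieved with an
approximately bandlimited model.
\end{corollary}

\subsection{Non-asymptotic Analysis}

A \emph{dyadic cube} is a set $2^{-j}(\mathbf m+[0,1)^K)$ with
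$j\in\{0,1,2,\dots\}$ and $\mathbf m\in\mathbb Z^K$. A \emph{dyadic step
function} is a finite linear combination of indicators of such cubes.
Inequality \eqref{eq-final} in the proof of Theorem~\ref{thm-existence} is the
following bound for finite $N$.

\begin{corollary}
Under \eqref{eq-moment}, for every $N$ and every dyadic step function
$g=\sum_k a_k\one_{Q_k}$, the predecessor rule satisfies
\[
\mathcal R_N\le
\Bigl[\,2\|f-g\|+\sqrt{\tfrac{2}{N+1}}\,\sum_k|a_k|\,\Bigr]^2 .
\]
\end{corollary}

The dimension and the band enter this bound only through the quality of the
approximation by step functions.

\section{Conditions of Perfect Learning}

We now show that the need for an integrability condition comes from the problem
itself, whichever learner is used.

\begin{theorem}[need for integrability]\label{thm-moment}
There is a density $p$ on $\R^K$ with the following property. For every learning
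method, some approximately bandlimited target gives $R(\hat f\,|\,\D)=\infty$
almost surely for every $N$.
\end{theorem}

\noindent{\bf Proof sketch:}
Place tall, thin spikes with independent random signs on infinitely many boxes.
A finite sample misses all but finitely many boxes, and the learner guesses
infinitely many of their signs wrongly. Appendix~\ref{app-moment} gives the
complete proof. \done

\medskip
Even without \eqref{eq-moment}, the predictions of the predecessor rule
converge. The rule only copies labels, so $\arctan\hat f$ is the model that it
learns for the bounded target $\arctan f$. Theorem~\ref{thm-existence} and the
continuous mapping theorem give the following.

\begin{corollary}
For every Borel target $f$ and an independent test input $\x_0\sim p$, the
predecessor rule satisfies
$\hat f(\x_0)\overset{P}{\longrightarrow}f(\x_0)$ as $N\to\infty$.
\end{corollary}

The choice of interpolant matters. Theorem~3 of \citet{Jiang19} makes the
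separate claim that \emph{every} strictly or approximately bandlimited model
with zero empirical risk has vanishing expected risk. This fails unless the
models are controlled uniformly in $N$. Take $K=1$ and $f=p=\one_{[0,1]}$, and
let the model be the indicator of $\bigcup_i[x_i-N^{-2},x_i+N^{-2}]$. The target
and the model are approximately bandlimited and agree on the data, yet the
expected risk is at least $1-2/N$.

\section{Final Remarks}

The existence of perfect learning rests on an order in which the indicators of
intervals span a dense subspace of $L^2(p)$. Once such an order is fixed,
symmetry and counting finish the proof, and no Fourier analysis is involved.
A known band remains useful for a different question, namely how fast the risk
can decrease. The predecessor rule is piecewise constant, and we make no claim
that its rate is optimal for smooth targets.

\appendix
\begin{center}\Large\bf Appendix\end{center}

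\section{Proof of Theorem 1 (existence)}\label{app-existence}

{\it Proof:}
Since $2^{-j}\lfloor2^j\x\rfloor\to\x$, distinct points have distinct addresses,
so $\prec$ is a total order. It is defined by countably many comparisons of
Borel functions, so the rule \eqref{eq-rule} is measurable. A dyadic cube is
obtained by fixing one block $\lfloor2^j\x\rfloor$, which also fixes all earlier
blocks. It thus consists of the points whose addresses have a given prefix, so
it is an interval for $\prec$.

By \eqref{eq-rule} we have $\hat f(\x_i)=y_i$, so the empirical risk is zero.

\medskip\noindent{\it The risk is a mean squared jump.}
Draw an independent test input $\x_0\sim p$. The points $\x_0,\dots,\x_N$ are
almost surely distinct; sort them as $\z_0\prec\dots\prec\z_N$. For
$h\in L^2(p)$ define
\[
\rho_N(h)=\Bigl(\E\,\frac1{N+1}\sum_{i=0}^N
\bigl(h(\z_i)-h(\z_{i-1})\bigr)^2\Bigr)^{1/2},
\]
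where $h(\z_{-1})$ is read as $0$. This is an $L^2$ norm of an expression linear
in $h$, so $\rho_N$ is a seminorm.

Let $e_j$ be the error at $\x_j$ of the rule trained on the other $N$ points. By
symmetry, $\E e_j^2=\E e_0^2=\mathcal R_N$ for each $j$. If $\x_j=\z_i$, then
$e_j=f(\z_i)-f(\z_{i-1})$. Averaging over $j$ gives
\[
\mathcal R_N=\rho_N(f)^2 .
\]

\noindent{\it Two counts.}
Each point occurs in at most two of the differences, and
$(a-b)^2\le2a^2+2b^2$. Hence
\begin{equation}\label{eq-count1}
\rho_N(h)^2\le\frac4{N+1}\,\E\sum_{j=0}^N h(\x_j)^2=4\|h\|^2 .
\end{equation}
A dyadic cube $Q$ is an interval, so the sorted list enters it at most once and
leaves it at most once. Hence
\begin{equation}\label{eq-count2}
\rho_N(\one_Q)^2\le\frac2{N+1}.
\end{equation}

\noindent{\it Conclusion.}
For any dyadic step function $g=\sum_k a_k\one_{Q_k}$, the triangle inequality,
\eqref{eq-count1} and \eqref{eq-count2} give
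\begin{equation}\label{eq-final}
\sqrt{\mathcal R_N}\le\rho_N(f-g)+\rho_N(g)
\le2\|f-g\|+\sqrt{\tfrac2{N+1}}\,\sum_k|a_k| .
\end{equation}
Thus $\limsup_N\sqrt{\mathcal R_N}\le2\|f-g\|$. Dyadic step functions are dense
in $L^2(p)$, so $\mathcal R_N\to0$. Markov's inequality then gives
$R(\hat f\,|\,\D)\overset{P}{\longrightarrow}0$. \done

\medskip
For completeness, we recall the textbook proof of the density statement.
Suppose that $h\in L^2(p)$ is orthogonal to every $\one_Q$. The finite measures
$h^+p\,d\x$ and $h^-p\,d\x$ then agree on dyadic cubes. Every open set is a
countable disjoint union of such cubes, so they agree on open sets, and hence on
all Borel sets. Thus $h=0$ in $L^2(p)$.

\section{Proof of Theorem 2 (need for integrability)}\label{app-moment}

{\it Proof:}
For $j\ge1$ let $A_j=[j,\,j+8^{-j})\times[0,1)^{K-1}$. For a sequence $s=(s_j)$
of signs, put
\[
p=\sum_{j\ge1}4^j\one_{A_j},\qquad f_s=\sum_{j\ge1}s_j2^j\one_{A_j}.
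\]
Then $\int_{A_j}p\,d\x=2^{-j}$, so $p$ is a density. Also
$\int|f_s|\,d\x=\sum_j4^{-j}$ and $\int f_s^2\,d\x=\sum_j2^{-j}$ are finite, so
every $f_s$ is approximately bandlimited.

For each real $t$ we have $(t-2^j)^2+(t+2^j)^2\ge2\cdot4^j$. Therefore, for any
model $\hat f$ and any $j$, at least one of the two values of $s_j$ gives
\begin{equation}\label{eq-bad}
\int_{A_j}(\hat f-f_s)^2\,p\,d\x\ge4^j\cdot2^{-j}=2^j .
\end{equation}

Now let the signs be independent and uniform, and independent of the inputs.
Condition on $\D$, and on the learner's internal randomness if it has any. This
fixes $\hat f$. Infinitely many boxes contain no training input, and their signs
remain independent and uniform. For these $j$, the events \eqref{eq-bad} are
independent and each has probability at least $1/2$. Almost surely infinitely
many of them occur, so $R(\hat f\,|\,\D)=\infty$.

There are countably many $N$, so this holds almost surely for all $N$ at once.
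By Fubini's theorem, there is a fixed sequence $s$ for which it holds almost
surely. \done

\end{document}
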